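# A Sharp log* Warm-Up Bound for Stationary Ambiguity in Simulators Whose Latent State Refreshes

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy trained in a simulator with a latent state needs a warm-up period before its uncertainty about that state is close to the stationary level. We ask how long this period must be when the whole latent state is redrawn with probability $\alpha$ at each step. The natural guess is a fixed multiple of $1/\alpha$. For the refresh latent model on an i.i.d. base simulator the guess is right: the worst-case excess ambiguity after $H$ observations is exactly $(1-\alpha)^H$. For Markov base simulators it is wrong. As $\alpha\to0$, the worst-case excess vanishes above $\alpha^{-1}\log^*(1/\alpha)$ observations and does not vanish below that length, where $\log^*$ is the iterated logarithm. The leading constant is $1$. The upper bound holds on arbitrary Polish spaces, with no regularity assumption on the observations. The lower bound holds for base simulators that contract by a factor $1/2$ per step, and for finite-state hidden Markov models with Doeblin constant $\alpha$. For forgetting a known initial state, we also obtain the exact limit of the worst-case total variation distance, which is a cutoff with a Gaussian profile.

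## 1 Introduction

A policy trained in a randomized simulator learns about the hidden parameters from what it observes. If those parameters never change, its uncertainty (*ambiguity*) decays, and so does its robustness. Mueller, Akkari, Wood and Gonon (2026) therefore ask that the simulator's filter be a stationary process. Their default construction is the *refresh latent model* (RLM), which redraws the parameter with probability $\alpha$ at each step.

Exact stationarity needs an infinite past, which they replace by $H$ warm-up observations. They show that the resulting error tends to zero as $H\to\infty$ and note that this gives no guarantee for a chosen $H$. The classical mixing bounds for filters do not supply one. When the parameter is continuous, the refresh kernel does not even have a transition density.

We determine the best guarantee that depends on $\alpha$ alone. One refresh erases the latent past, so a few refreshes might seem enough. But the policy does not see the refreshes. Knowing when the previous refresh occurred can help it locate the next one, and this advantage can be passed along from refresh to refresh.

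> **Worst-case warm-up.** When the whole latent state refreshes with probability $\alpha\to0$, information from before the warm-up can remain useful for $(1+o(1))\log^*(1/\alpha)$ refreshes, and no longer.

Our contributions are as follows.

1. For the RLM on i.i.d. base simulators, we compute the worst-case excess ambiguity exactly, for every $H$ and $\alpha$ (Section 2).
2. For every stationary Markov simulator whose whole latent state refreshes, we prove a non-asymptotic warm-up bound. It involves neither the size of the state space nor the observation law (Section 3).
3. We construct simulators that attain the leading term of this bound as $\alpha\to0$. For a known initial state, we also identify the transition window and its profile (Section 4).
4. We describe what this means for simulator design, and show that no such bound exists if part of the latent state is not refreshed (Section 5).

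All proofs are in Appendix A.

## 2 Warm-up in refreshing simulators

### 2.1 Setup

Let $(X_t,Y_t)_{t\in\mathbb Z}$ be a stationary Markov process on a product of Polish spaces, with $X$ latent and $Y$ observed. For $\alpha\in(0,1)$, we call it **$\alpha$-refreshing** if its transition kernel has the form

$$
P((x,y),\cdot)=\alpha P_1(y,\cdot)+(1-\alpha)P_0((x,y),\cdot) \tag{1}
$$

for probability kernels $P_0,P_1$. A step drawn from $P_1$ is a *refresh*. It may depend on the last observation but not on the last latent state.

The RLM is given by

$$
X_t\mid X_{t-1}\sim(1-\alpha)\delta_{X_{t-1}}+\alpha\nu,\qquad Y_t=F(X_t,Y_{t-1},W_t),
$$

where $W$ is i.i.d. noise independent of $X$. Its kernel has the form (1) for every measurable base simulator $F$. We consider four classes of stationary simulators:

- $\mathsf R_\alpha$: all $\alpha$-refreshing simulators.
- $\mathsf I_\alpha$: RLMs with an i.i.d. base simulator, meaning that $F$ does not depend on $Y_{t-1}$.
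- $\mathsf M_\alpha$: RLMs for which every map $y\mapsto F(x,y,w)$ is $\frac12$-Lipschitz in one bounded, complete, separable metric. This is stronger than the stationarity condition in Proposition 3 of Mueller et al.
- $\mathsf H_\alpha$: hidden Markov models with finitely many hidden states, in which every row of the transition matrix dominates $\alpha\nu$ for a fixed probability vector $\nu$ (Doeblin's condition).

The last three classes are contained in the first.

**Excess ambiguity.** For $\varphi(X_0)\in L^2$ and $H\ge1$, let

$$
V_H^\varphi=\mathbb E\operatorname{Var}(\varphi(X_0)\mid Y_{1-H:0}),\qquad V_\infty^\varphi=\mathbb E\operatorname{Var}(\varphi(X_0)\mid Y_{\le0}).
$$

The excess ambiguity left by a warm-up of length $H$ is

$$
\Delta_H=\sup_{|\varphi|\le1}\big(V_H^\varphi-V_\infty^\varphi\big)\in[0,1].
$$

**Forgetting.** Write $\|\mu-\mu'\|=\sup_C|\mu(C)-\mu'(C)|$. We also compare the warm-up filter with an *informed* filter, which is told the initial latent state:

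$$
D_H=\mathbb E\,\big\|\mathbb P(X_0\in\cdot\mid X_{1-H},Y_{1-H:0})-\mathbb P(X_0\in\cdot\mid Y_{1-H:0})\big\|.
$$

By the Markov property, the informed filter equals $\mathbb P(X_0\in\cdot\mid X_{\le1-H},Y_{\le0})$. The stationary filter $\mathbb P(X_0\in\cdot\mid Y_{\le0})$ is thus a conditional average of it. By Jensen's inequality, $D_H$ also bounds the expected distance between the stationary and warm-up filters. Since $V_H^\varphi-V_\infty^\varphi$ is the mean squared difference of their estimates of $\varphi(X_0)$,

$$
\Delta_H\le4D_H. \tag{2}
$$

Logarithms are natural. Throughout,

$$
L=\log^*(1/\alpha)
$$

is the number of times $\log$ must be applied to $1/\alpha$ to reach a value at most $1$.

### 2.2 I.i.d. base simulators

We begin with the elementary case, in which the natural guess is correct.

**Proposition 1 (Exact bound for i.i.d. base simulators).** *Let $\alpha\in(0,1)$ and $H\ge1$. For every simulator in $\mathsf I_\alpha$ and every $\varphi(X_0)\in L^2$,*

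$$
V_H^\varphi-V_\infty^\varphi\le(1-\alpha)^H\,V_H^\varphi .
$$

*Moreover, $\sup_{\mathsf I_\alpha}\Delta_H=(1-\alpha)^H$.*

Here a refresh restarts the whole process in its stationary law. An observer who is told a refresh time therefore faces the same problem as one with a shorter warm-up. With a Markov base simulator, the observations just after a refresh need not have the stationary law. The refresh time is then valuable information.

## 3 A universal warm-up length

**Proposition 2 (Upper bound).** *There is an absolute constant $C$ with the following property. For all $\alpha\in(0,1)$ and $\delta\in(0,\frac12]$, every $\alpha$-refreshing simulator satisfies $D_H\le\delta$ and $\Delta_H\le4\delta$ whenever*

$$
\alpha H\ \ge\ L+C\Big(\sqrt{L\log(1/\delta)}+\log(1/\delta)\Big).
$$

At later times in the control problem the observation window is longer, so the same guarantee applies. Lemma 3 in the appendix gives a version with explicit constants.

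**Why each refresh takes a logarithm.** The idea of the proof is as follows. Suppose that the informed filter has an advantage of $k$ nats about the current state. Later observations can then raise the log-posterior of the true initial state by only about $k$, so it crosses only about $k$ new integer levels.

After another refresh, the current state is linked to the initial state only through the value that this posterior had just before the refresh. There are only about $k$ levels to distinguish, so the advantage falls to about $\log k$. After the first refresh the advantage is at most about $\log(1/\alpha)$, and about $L$ refreshes exhaust it.

## 4 Simulators that need the full warm-up

### 4.1 Lower bound and cutoff

Our main result is that the leading term of Proposition 2 cannot be improved, even in its constant.

**Proposition 3 (Sharp threshold for stationary ambiguity).** *Let $\mathsf C_\alpha$ be any one of $\mathsf M_\alpha$, $\mathsf H_\alpha$, $\mathsf R_\alpha$. Let $\alpha\to0$ and $\alpha H/L\to s$. If $s>1$, then $\sup_{\mathsf C_\alpha}\Delta_H\to0$. If $0<s<1$, then*

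$$
\liminf_{\alpha\to0}\ \sup_{\mathsf C_\alpha}\Delta_H\ \ge\ (1-s)\,s^{s/(1-s)}\ \ge\ \frac{1-s}{e}.
$$

The middle expression tends to $1$ as $s\to0$, and $\Delta_H$ is non-increasing in $H$. Hence, if $H$ is any fixed multiple of $1/\alpha$, the worst-case excess ambiguity tends to its largest possible value, $1$.

For the informed filter we obtain the exact limit. Let $\Phi$ be the standard normal distribution function.

**Proposition 4 (Cutoff profile).** *Let $\mathsf C_\alpha$ be any one of $\mathsf M_\alpha$, $\mathsf H_\alpha$, $\mathsf R_\alpha$, and fix $x\in\mathbb R$. If $\alpha\to0$ and $\alpha H=L+x\sqrt L+o(\sqrt L)$, then*

$$
\sup_{\mathsf C_\alpha}D_H\longrightarrow\Phi(-x).
$$

This is the limiting probability that the warm-up contains at most $L$ refreshes.

### 4.2 Nested pulse trains

The latent state of our example consists of a random label and the time since the last refresh. There are about $L$ observation channels. Each carries a periodic train of short pulses in Gaussian noise. The pulses encode the label, and their phase is locked to the last refresh. The pulse width of each channel is comparable to the period of the preceding channel.

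An observer who does not know the phase cannot distinguish any channel from noise, because there are too many possible phases. An observer who knows one refresh time can check the pulses of the first channel. When these pulses stop, the observer has located the next refresh to within about one period. This is precise enough to check the second channel, and so on. Each refresh uses up one channel.

To stay hidden, each channel must have exponentially more possible phases than pulses. This leaves room for about $\log^*(1/\alpha)$ channels. Rare public announcements of the last refresh time allow the stationary filter to start the procedure.

> Fast contraction of the base simulator does not imply that the filter forgets at the refresh rate.

## 5 Implications for simulator design

**Choosing the warm-up.** For an i.i.d. base simulator with $\alpha=0.01$, a warm-up of $H=299$ guarantees a relative excess ambiguity below $5\%$. No shorter warm-up guarantees this for the whole class. Proposition 2 also covers fully observed Markov base simulators, such as the randomized Heston model with observed variance.

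The factor $L$ is small in practice: it equals $3$ at $\alpha=0.01$. Propositions 3 and 4 are asymptotic and concern what can be guaranteed uniformly over simulators.

**Known initial states.** Mueller et al. observe that a policy which knows the initial latent state starts out overconfident. Our example shows how long this can last. With announcements switched off, the stationary ambiguity about a $\pm1$ label tends to $1$. Yet for every $s<1$, the informed ambiguity after $sL/\alpha$ steps tends to $0$ (Appendix A.4).

**Example (A latent state that is not refreshed).** Fix $H$. Let $X$ be a refresh chain with uniform law on $\{\pm1\}$, and let $W_t$ be independent fair signs. Give the base simulator the hidden state $(W_t,\dots,W_{t-H})$ and the observation $Y_t=(W_t,X_tW_{t-H})$. This shift register contracts in a metric like that of Appendix A.5.

The window $Y_{1-H:0}$ is independent of $X_0$, whereas $Y_{-H}$ and $Y_0$ together determine $X_0$. Thus $\Delta_H=1$. When the base simulator has its own hidden state, the refresh probability and the contraction constant give no warm-up bound.

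## 6 Related work

**Filter stability under mixing.** Exponential forgetting is classical when the transition density is bounded above and below (Atar and Zeitouni, 1997). Chigansky and Liptser (2004) weaken the lower bound but keep the upper bound. Like them, we study the posterior of the initial state. McDonald and Yüksel (2020) use Dobrushin coefficients. From a Doeblin constant alone, their criterion covers all dominated observation channels when $\alpha>1/2$.

**Contraction of divergences.** The closest earlier bound is the contraction of expected relative entropy between filters, due to Boyen and Koller (1998). See Park and Tu (2026) for the Doeblin case on Polish spaces, and Kim and Mehta (2023) for related $\chi^2$ estimates. We use this contraction in Lemma 2 and claim no novelty for it.

For a model in $\mathsf H_\alpha$ with $d$ hidden states, it gives

$$
D_H^2\le\tfrac12(1-\alpha)^{H-1}\log d .
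$$

The resulting warm-up is of order $\alpha^{-1}\log\log d$, which is unbounded over the class. Proposition 2 removes the dependence on $d$. Proposition 3 shows that the replacement factor $\log^*(1/\alpha)$ is necessary. We know of no earlier result in either direction.

**Finite-window prediction.** Sharan et al. (2018) give upper and lower bounds, logarithmic in $d$, on the window needed to predict the next observation without mixing. Park and Tu (2026) treat continuous states. Our target is the latent state, and our bounds depend only on the refresh probability.

**Techniques.** The extremal example in Proposition 1 uses the secret sharing scheme of Shamir (1979). Lemma 4 uses the standard second-moment method for Gaussian mixtures (see Addario-Berry et al., 2010). Hiding a signal through its unknown timing is an idea from covert communication (Bash, Goeckel and Towsley, 2016). Obtaining $\log^*$ through repeated logarithmic compression is familiar from Cole and Vishkin (1986).

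## 7 Conclusion

When the whole latent state refreshes, a warm-up length can be chosen from the refresh probability and the desired accuracy alone. Its worst-case order is $1/\alpha$ for i.i.d. base simulators and $\alpha^{-1}\log^*(1/\alpha)$ for Markov base simulators.

We have not determined the exact limit of the worst-case $\Delta_H$ for $s<1$. Our results also concern exact filters, so they do not say how quickly a trained recurrent policy reaches its stationary regime.

## Appendix A. Proofs

### A.1 I.i.d. base simulators

*Proof of Proposition 1.* Let $\tau$ be the first refresh time in $\{1-H,\dots,0\}$, with $\tau=\infty$ if there is none. Given $\tau=1-h$, the process $(X_t,Y_t)_{t\ge1-h}$ has the stationary law and is independent of $Y_{\le-h}$. Hence

$$
V_\infty^\varphi\ge\mathbb E\operatorname{Var}(\varphi(X_0)\mid\tau,Y_{\le0})\ge\sum_{h=1}^H\mathbb P(\tau=1-h)V_h^\varphi\ge\big(1-(1-\alpha)^H\big)V_H^\varphi .
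$$

This proves the inequality and gives $\Delta_H\le(1-\alpha)^H$.

For sharpness, let $\mathbb F$ be a finite field of even order $q$. The parameter is a uniformly drawn pair $(\ell,f)$, where $\ell\in\mathbb F$ is a label and $f$ is a polynomial over $\mathbb F$ of degree at most $H$. Set

$$
Y_t=(\ell_t,I_t,f_t(I_t)),
$$

with $I_t$ i.i.d. uniform on $\mathbb F\setminus\{0\}$. Let $\varphi$ be a balanced $\pm1$-valued function of $f(0)$.

Condition on the refresh times, the labels and the points $I_t$. The window $Y_{1-H:0}$ gives the current polynomial at no more than $H$ nonzero points. By Lagrange interpolation, these values are independent of its value at $0$. So $V_H^\varphi=1$.

Now use $Y_{-H:0}$. If all $H+1$ labels agree and the points $I_t$ are distinct, interpolate and output the resulting value of $\varphi$. Otherwise output $0$. The probability of a repeated point, or of a refresh that preserves the label, tends to $0$ as $q\to\infty$. Outside these events, the output is exact if $\tau=\infty$ and is $0$ otherwise. Thus $V_\infty^\varphi\le1-(1-\alpha)^H+o(1)$. ∎

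### A.2 The upper bound

In this subsection we shift time so that the window is $Y_{0:H-1}$. Realize (1) with refresh indicators $R_t\sim\mathrm{Bernoulli}(\alpha)$, $t\ge1$. Each $R_t$ is independent of $\mathcal F_{t-1}=\sigma(X_{0:t-1},Y_{0:t-1},R_{1:t-1})$. Let $\tau_t$ be the last refresh time in $\{1,\dots,t\}$, with $\tau_t=0$ if there is none.

Fix a finite-valued function $B$ of $X_0$ and define

$$
\beta_t(b)=\mathbb P(B=b\mid Y_{0:t}),\qquad M_t=\beta_t(B),\qquad
\rho_t=\begin{cases}M_{\tau_t-1}/M_t,&\tau_t\ge1,\\ \infty,&\tau_t=0.\end{cases}
$$

Note that $M_t>0$ almost surely. We need two facts.

First, for $s\ge1$ and measurable $G\ge0$,

$$
\mathbb E\big[\mathbf 1_{\tau_s\ge1}\,G(B,\tau_s,X_s,Y_{0:\infty})\big]=\mathbb E\Big[\mathbf 1_{\tau_s\ge1}\sum_b\beta_{\tau_s-1}(b)\,G(b,\tau_s,X_s,Y_{0:\infty})\Big]. \tag{3}
$$

To see this, fix $1\le u\le s$. Given $\mathcal F_{u-1}$, the law of $(R_v,X_v,Y_v)_{v\ge u}$ restricted to $\{R_u=1\}$ depends only on $Y_{u-1}$. Therefore

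$$
\mathbb E\big[\mathbf 1_{\tau_s=u}\,G(b,u,X_s,Y_{0:\infty})\mid\mathcal F_{u-1}\big]
$$

is a function of $Y_{0:u-1}$. Multiplying it by $\mathbf 1_{B=b}$ or by $\beta_{u-1}(b)$ gives the same expectation. Summing over $u$ and $b$ proves (3).

Second, $1/M_t$ is a supermartingale in the filtration $\sigma(B,Y_{0:t})$. Indeed, for any function $g\ge0$ of $Y_{0:t}$,

$$
\mathbb E\frac{\mathbf 1_{B=b}\,g}{M_{t+1}}=\mathbb E\big[g\mathbf 1_{\beta_{t+1}(b)>0}\big]\le\mathbb E\big[g\mathbf 1_{\beta_t(b)>0}\big]=\mathbb E\frac{\mathbf 1_{B=b}\,g}{M_t}.
$$

So every stopping time $T$ of this filtration satisfies

$$
\mathbb E\big[\mathbf 1_{T\le t}\,M_T/M_t\big]\le1. \tag{4}
$$

**Lemma 1 (One refresh, one logarithm).** *Let $a,\lambda\ge1$.*

*(i) For $t\ge1$, $\ \mathbb P(\tau_t\ge1,\ \rho_t>\lambda t)\le1/\lambda$.*

*(ii) For $1\le s<t$, $\ \mathbb P\big(\rho_s\le a,\ \tau_t>s,\ \rho_t>e\lambda(1+\log(\lambda a))\big)\le2/\lambda$.*

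*Proof.* On $\{\tau_t\ge1\}$ we have $\rho_t\le\sum_{v=0}^{t-1}M_v/M_t$. Part (i) follows from (4) and Markov's inequality.

For (ii), let $C_b=\{\sup_{v\ge s}\beta_v(b)>\lambda a\beta_s(b)\}$. The maximal inequality for the martingale $\beta_v(b)$ gives $\mathbb P(C_b\mid Y_{0:s})\le1/(\lambda a)$. By (3),

$$
\begin{aligned}
\mathbb P(\rho_s\le a,\ C_B)&=\mathbb E\Big[\mathbf 1_{\tau_s\ge1}\sum_b\beta_{\tau_s-1}(b)\,\mathbf 1_{\beta_{\tau_s-1}(b)\le a\beta_s(b)}\,\mathbf 1_{C_b}\Big]\\
&\le a\sum_b\mathbb E\big[\beta_s(b)\mathbf 1_{C_b}\big]\le\frac1\lambda .
\end{aligned}
$$

For $0\le i\le\lfloor\log(\lambda a)\rfloor$, let $T_i=\inf\{v\ge s:M_v\ge e^iM_s\}$. Take the largest such $i$ with $T_i\le t$, which exists because $T_0=s$. Outside $C_B$,

$$
\max_{s\le v\le t}M_v\le e^{i+1}M_s\le eM_{T_i}.
$$

If also $\tau_t>s$, then $s\le\tau_t-1<t$, and so

$$
\rho_t\le e\sum_i\mathbf 1_{T_i\le t}\,M_{T_i}/M_t .
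$$

By (4), the right side has mean at most $e(1+\log(\lambda a))$. Markov's inequality contributes the second $1/\lambda$. ∎

**Lemma 2 (Final contraction).** *Write $\pi_t=\mathbb P(X_t\in\cdot\mid Y_{0:t})$. For $s\ge1$, $r\ge0$ and $a\ge1$,*

$$
\mathbb E\big\|\mathbb P(X_{s+r}\in\cdot\mid B,Y_{0:s+r})-\pi_{s+r}\big\|\le\mathbb P(\rho_s>a)+\sqrt{\tfrac12(1-\alpha)^r(1+\log a)} .
$$

*Proof.* Let $E=\{\rho_s\le a\}\in\mathcal F_s$ and $\eta=\mathbb P(E\mid B,Y_{0:s})$. For $t\ge s$, let $\kappa_t=\mathbb P(X_t\in\cdot\mid B,\mathbf 1_E,Y_{0:t})$. By (3), for each Borel set $C$,

$$
\mathbb P(X_s\in C,\ B=b,\ E\mid Y_{0:s})\le a\,\beta_s(b)\,\pi_s(C).
$$

Thus $\kappa_s\le(a/\eta)\pi_s$ on $E$, and

$$
\mathbb E\big[\mathbf 1_E\,\mathrm{KL}(\kappa_s\|\pi_s)\big]\le\log a+\mathbb E[\eta\log(1/\eta)]\le\log a+1 .
$$

For $t\ge s$, the law of $(X_{t+1},Y_{t+1})$ given $(B,\mathbf 1_E,Y_{0:t})$ is

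$$
\alpha P_1(Y_t,\cdot)+(1-\alpha)\int P_0((x,Y_t),\cdot)\,\kappa_t(dx).
$$

Its law given only $Y_{0:t}$ is the same expression with $\pi_t$ in place of $\kappa_t$. By joint convexity and data processing, the relative entropy between these two laws is at most $(1-\alpha)\mathrm{KL}(\kappa_t\|\pi_t)$. By the chain rule, it is at least the conditional expectation of $\mathrm{KL}(\kappa_{t+1}\|\pi_{t+1})$. Hence

$$
\mathbb E\big[\mathbf 1_E\,\mathrm{KL}(\kappa_{s+r}\|\pi_{s+r})\big]\le(1-\alpha)^r(1+\log a).
$$

Apply Pinsker's and Jensen's inequalities on $E$, and bound the distance by $1$ outside $E$. This gives the claimed bound for $\mathbb E\|\kappa_{s+r}-\pi_{s+r}\|$. Averaging out $\mathbf 1_E$ can only decrease it. ∎

**Lemma 3 (Explicit bound).** *Let $J,w\ge1$ and $r\ge0$ be integers. Put $H=Jw+r+1$ and $p=1-(1-\alpha)^w$. If $\lambda\ge5$ and $\lambda^2\ge\alpha Jw$, then every $\alpha$-refreshing simulator satisfies*

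$$
D_H\le\mathbb P\big(\mathrm{Bin}(J,p)\le L\big)+\frac{J^2L}{\lambda}+\sqrt{\tfrac12(1-\alpha)^r(1+3\log\lambda)} . \tag{5}
$$

*Proof.* Put $x_1=1/\alpha$ and $x_{k+1}=\max(1,\log x_k)$, so that $x_{L+1}=1$. Let $a_k=\lambda^3x_k$. Then $a_1\ge\lambda Jw$. Since $e(2+4\log\lambda)\le\lambda^2$ for $\lambda\ge5$,

$$
e\lambda\big(1+\log(\lambda a_k)\big)\le e\lambda(2+4\log\lambda)\,x_{k+1}\le a_{k+1}.
$$

Apply Lemma 1 at all times, and all pairs of times $s<t$, in $\{w,2w,\dots,Jw\}$, and for all $1\le k\le L$. The exceptional events have total probability at most

$$
\frac{J+J(J-1)L}{\lambda}\le\frac{J^2L}{\lambda}.
$$

Outside them, the following implications hold simultaneously:

$$
\tau_t\ge1\ \Rightarrow\ \rho_t\le a_1,\qquad\qquad \rho_s\le a_k\text{ and }\tau_t>s\ \Rightarrow\ \rho_t\le a_{k+1}.
$$

The number of blocks $((j-1)w,jw]$, $1\le j\le J$, that contain a refresh is $\mathrm{Bin}(J,p)$. Suppose it is at least $L+1$. Apply the implications at the right endpoints of the first $L$ such blocks, and then at $Jw$. This gives $\rho_{Jw}\le a_{L+1}=\lambda^3$. Lemma 2 now proves (5) with $B$ in place of the initial state $X_0$.

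Finally, let $B$ run through refining finite partitions that generate the Borel $\sigma$-field. By martingale convergence, the corresponding filters converge to the informed filter on each set of a countable generating algebra. Total variation is a supremum over that algebra, so Fatou's lemma gives (5). ∎

*Proof of Proposition 2.* Take $w=\lceil1/(\alpha L)\rceil$. Then $1/L\le\alpha w\le2$, and

$$
\alpha w\ \ge\ p\ \ge\ \alpha w-\tbinom w2\alpha^2\ \ge\ \alpha w\Big(1-\frac1{2L}\Big). \tag{6}
$$

Put

$$
\ell=\log(4/\delta),\qquad \mu=L+\sqrt{2L\ell}+2\ell,\qquad J=\lceil\mu/p\rceil,\qquad \lambda=4J^2L/\delta .
$$

Then $\lambda\ge8$ and $\lambda^2\ge2J\ge\alpha Jw$. By (6), $J\le2L\mu+1$ and $\alpha Jw\le\mu(1+1/L)+2$.

The Chernoff bound shows that the first term of (5) is at most $\exp(-(\mu-L)^2/(2\mu))\le\delta/4$. The second term equals $\delta/4$. The third is at most $\delta/2$ once

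$$
\alpha r\ge\log\big(2(1+3\log\lambda)/\delta^2\big).
$$

Since $\log\lambda=O(\ell+\log L)$, this holds for $r=H-1-Jw$ whenever $\alpha H\ge L+C'(\sqrt{L\ell}+\ell)$, with $C'$ absolute. Now use $\ell\le3\log(1/\delta)$ and (2). ∎

Proposition 2 immediately gives the case $s>1$ of Proposition 3.

*Proof of the upper bound in Proposition 4.* Keep $w$ as above and take

$$
J=\big\lfloor(H-1-L^{1/3}/\alpha)/w\big\rfloor,\qquad r=H-1-Jw,\qquad\lambda=L^6 .
$$

For small $\alpha$, Lemma 3 applies, with $J\le2L^2$ and $\alpha r\ge L^{1/3}$. The last two terms of (5) therefore tend to $0$. By (6), $p\to0$ and $Jp=L+x\sqrt L+o(\sqrt L)$. The first term tends to $\Phi(-x)$ by the central limit theorem. ∎

### A.3 The pulse-train simulator

We return to windows that end at time $0$. Time intervals are sets of integers. Throughout, $\alpha$ is sufficiently small and $Q\ge2$ is a fixed even integer.

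**Scales.** Let $K=L-\lceil L^{1/3}\rceil$. Let $N_K$ be the power of two in $[L^4,2L^4)$, and define

$$
N_{k-1}=2^{N_k^3},\qquad k=K,\dots,1 .
$$

Write $\exp^{\circ j}$ for the $j$-fold iterate of $\exp$. We have $N_{k-1}^4\le\exp(N_k^4)$, and $N_K^4\le\exp^{\circ(L-1-K)}(1)$ for large $L$. Hence $N_0^4\le\exp^{\circ(L-1)}(1)<1/\alpha$. Set

$$
n=N_0\Big\lceil\frac{2L}{\alpha N_0}\Big\rceil,\qquad d_k=\frac n{N_k}\quad(0\le k\le K),\qquad m=\Big\lceil\frac{L^{1/3}}{\alpha}\Big\rceil .
$$

Then $2L\le\alpha n\le2L+1$. The $d_k$ are positive integers, and $d_{k-1}\le d_k/4$.

**Latent state.** Let $X_t=(A_t,\xi_t)\in\{0,\dots,m\}\times\{1,\dots,Q\}$. With probability $\alpha$, set the age $A_t$ to $0$ and draw the label $\xi_t$ uniformly. Otherwise set $A_t=\min(A_{t-1}+1,m)$ and $\xi_t=\xi_{t-1}$.

**Observations.** For $1\le k\le K$, call an age $a$ *active at level $k$* if $a<m$ and

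$$
a\in[id_k,\ id_k+3d_{k-1})\quad\text{for some integer }i\ge2 .
$$

Put $g_k(a)=\sqrt{N_k/d_{k-1}}$ for active ages and $g_k(a)=0$ otherwise. With $e_1,\dots,e_Q$ the standard basis of $\mathbb R^Q$, let

$$
Z_t^k=g_k(A_t)\,e_{\xi_t}+\zeta_t^k,
$$

where the $\zeta_t^k$ are independent standard Gaussian vectors. Using further independent coins, let $O_t=A_t$ with probability $\theta$ (an *announcement*), and $O_t=*$ otherwise. The observation is $Y_t=(O_t,Z_t)$, where $Z_t=(Z_t^1,\dots,Z_t^K)$.

The stationary version of this model belongs to $\mathsf H_\alpha$.

**Lemma 4 (The pulses are hidden).** *For each $i$, the total variation distance between the law of $Z_{1-n:0}$ given $\xi_0=i$ and the standard Gaussian law tends to $0$ as $\alpha\to0$.*

*Proof.* The conditional law is a Gaussian location mixture. Its $\chi^2$-divergence from the standard Gaussian law is $\mathbb Ee^{\langle G,G'\rangle}-1$, where $G,G'$ are independent copies of the mean array. The age process is independent of $\xi_0$. So, with $A,A'$ independent stationary age processes,

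$$
\langle G,G'\rangle\le\sum_{k=1}^KS_k,\qquad S_k=\sum_{t=1-n}^0g_k(A_t)\,g_k(A'_t).
$$

A *pulse* of level $k$ is a maximal run of times at which the age is active at that level. A pulse lasts at most $3d_{k-1}$ steps, and the starts of distinct pulses are at least $d_k$ apart. The window therefore meets at most $2N_k$ pulses of $A$, which gives $S_k\le6N_k^2$.

By stationarity and this spacing, a pulse of $A'$ starts at a given time with probability at most $1/d_k$. Two pulses can overlap only if their starts differ by less than $3d_{k-1}$. Thus

$$
\mathbb P(S_k>0)\le2N_k\cdot\frac{6d_{k-1}}{d_k}=12N_k^2\,2^{-N_k^3}.
$$

If $k$ is the smallest level with $S_k>0$, then $\sum_jS_j\le\sum_{j\ge k}6N_j^2\le12N_k^2$. The $\chi^2$-divergence is therefore at most

$$
\sum_{k=1}^K12N_k^2\,2^{-N_k^3}\,e^{12N_k^2}.
$$

This tends to $0$ because the $N_k$ are distinct integers, all at least $L^4$. ∎

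**Lemma 5 (One known age suffices for $K-1$ refreshes).** *There is $\varepsilon_\alpha\to0$ such that, for every $t_0\in(m-n,0]$, some function $\hat\xi$ of $(A_{t_0},Z_{1-n:0})$ satisfies*

$$
\mathbb P(\hat\xi=\xi_0)\ge\mathbb P\big(\mathrm{Bin}(|t_0|,\alpha)\le K-1\big)-\varepsilon_\alpha .
$$

*Proof.* **The decoder.** Start with $\sigma_1=t_0-A_{t_0}$. At stage $k\le K$, consider the blocks

$$
[\sigma_k+id_k,\ \sigma_k+id_k+d_{k-1}),\qquad i\ge2,
$$

that lie in $(-n,0]$. For each block compute the statistic $d_{k-1}^{-1/2}\sum_tZ_t^k\in\mathbb R^Q$, summing over the block. The block *passes* if some coordinate exceeds $\sqrt{N_k}/2$.

- If some block fails, let $\sigma_{k+1}$ be the last time of the first failing block, and go to stage $k+1$.
- If all blocks pass, output the index of the largest coordinate for the first block.

If there is no block, or the stages run out, output an arbitrary label.

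**Exceptional events.** We require the following of the refresh times:

- $A_t<m$ for all $t\in(-n,0]$.
- Any two refresh times in $(-n,0]$ are at least $3d_K$ apart.
- There is no refresh in $(-3d_K,0]$.

A union bound shows that these requirements fail with probability at most

$$
(1+\alpha n)\big((1-\alpha)^m+3\alpha d_K\big)=O\big(Le^{-L^{1/3}}+L^{-2}\big).
$$

We also require that, in every statistic computed, each noise coordinate has absolute value less than $\sqrt{N_k}/2$. The time $\sigma_k$ depends only on the latent process and on noise of levels below $k$. It is therefore independent of the level-$k$ noise. Stage $k$ has at most $N_k$ blocks, so this requirement fails with probability at most $\sum_k2QN_ke^{-N_k/8}\to0$.

Let $\varepsilon_\alpha$ be the sum of these two bounds.

**Correctness.** Assume that all requirements hold and that $(t_0,0]$ contains at most $K-1$ refreshes. Let $r_1=\sigma_1$, which is the last refresh time up to $t_0$. Let $r_2<\dots<r_j$ be the later refresh times up to $0$, so that $j\le K$. We show by induction that

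$$
0\le\sigma_k-r_k<2d_{k-1}\qquad(1\le k\le j). \tag{7}
$$

This holds for $k=1$. Given (7), every time $t$ in block $i$ of stage $k$ satisfies

$$
t-r_k\in[id_k,\ id_k+3d_{k-1}).
$$

A block that ends before the next refresh thus has mean statistic $\sqrt{N_k}\,e_{\xi_{r_k}}$. It passes, and its largest coordinate gives the label. The first block ends before $r_k+3d_k$, so it exists and is of this kind. If $k=j$, all blocks pass and the output is $\xi_0$.

If $k<j$, some block starts in $[r_{k+1},r_{k+1}+d_k)$. It ends before $r_{k+1}+2d_k\le0$. All ages in it are below $2d_k$ and hence inactive, so it fails. The first failing block therefore ends in $[r_{k+1},r_{k+1}+2d_k)$. This is (7) for $k+1$. ∎

### A.4 Lower bounds for hidden Markov models

*Proof of Proposition 3 for $\mathsf H_\alpha$ and $s<1$.* Fix $c>0$ and $s'\in(s,1)$. Take $\theta=c\alpha/L$, $\varphi(X_0)=(-1)^{\xi_0}$ and $H'=\lfloor s'L/\alpha\rfloor$.

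Let $t_0$ be the time of the last announcement up to $0$. It is independent of $(A,\xi,Z)$. The event $E=\{-H'<t_0\le-H\}$ is determined by $Y_{1-n:0}$, and

$$
\mathbb P(E)=(1-\theta)^H-(1-\theta)^{H'}\longrightarrow e^{-cs}-e^{-cs'} .
$$

Write $\hat\varphi_h=\mathbb E[\varphi(X_0)\mid Y_{1-h:0}]$. On $E$, the window of length $H$ contains no announcement, so $\hat\varphi_H=\mathbb E[\varphi(X_0)\mid Z_{1-H:0}]$. Lemma 4 gives $\mathbb E[\mathbf 1_E\hat\varphi_H^2]\to0$.

On $E$, the window of length $n$ reveals $t_0$ and $A_{t_0}$. Since $s'<1$ and $K/L\to1$, we have $\mathbb P(\mathrm{Bin}(H',\alpha)\le K-1)\to1$. Apply Lemma 5 conditionally on $t_0$. The conditional mean minimizes squared error, so

$$
\mathbb E\big[\mathbf 1_E(\varphi(X_0)-\hat\varphi_n)^2\big]\le4\,\mathbb P(E,\ \hat\xi\ne\xi_0)\longrightarrow0 .
$$

Combining these facts,

$$
\Delta_H\ \ge\ V_H^\varphi-V_n^\varphi\ =\ \mathbb E(\hat\varphi_n-\hat\varphi_H)^2\ \ge\ e^{-cs}-e^{-cs'}-o(1). \tag{8}
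$$

Let $s'\uparrow1$ and choose $c=\log(1/s)/(1-s)$. The bound becomes $(1-s)s^{s/(1-s)}$. It is at least $(1-s)/e$ because $s\log(1/s)\le1-s$. ∎

*Proof of the lower bound in Proposition 4 for $\mathsf H_\alpha$.* Take $\theta=0$ and apply Lemma 5 with $t_0=1-H$. The estimate $\hat\xi$ is measurable with respect to $\sigma(X_{\le1-H},Y_{\le0})$. Evaluating the informed and warm-up filters on the set of states with label $\hat\xi$ gives

$$
D_H\ \ge\ \mathbb P(\hat\xi=\xi_0)-\mathbb E\max_i\mathbb P(\xi_0=i\mid Y_{1-H:0}). \tag{9}
$$

Since $K=L-o(\sqrt L)$, Lemma 5 and the central limit theorem bound the first term below by $\Phi(-x)-o(1)$. By Lemma 4, the subtracted term tends to $1/Q$. Finally, $Q$ can be arbitrarily large. ∎

These bounds also hold for the larger class $\mathsf R_\alpha$.

The claim about known initial states in Section 5 uses the same model with $\theta=0$ and $Q=2$. Lemma 4 gives $V_n^\varphi\to1$. Proposition 2 gives $\Delta_n\to0$, so $V_\infty^\varphi\to1$. When $\alpha H/L\to s<1$, Lemma 5 shows that the informed ambiguity tends to $0$.

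### A.5 Realization as a refresh latent model

It remains to transfer (8) and (9) to $\mathsf M_\alpha$. An RLM parameter is constant between refreshes, so it cannot store the age. We let the base simulator recover the age from recent observations that look like noise to the observer.

**Construction.** Fix $\alpha$ and the model of A.3, and let $q$ be a large integer. The parameter is $x=(\xi,f)$, where $\xi\in\{1,\dots,Q\}$ and $f$ is a function from $\{1,\dots,q\}$ to itself. The law $\nu$ is uniform. An observation has the form

$$
y=(T^0,\dots,T^{m-1},z).
$$

Each *tag* $T^i$ lies in $\{1,\dots,q\}^2$, and $z$ lies in the observation space of A.3.

Let $\hat a(x,y)\in\{0,\dots,m\}$ be the number of consecutive tags, starting from $T^0$, that lie on the graph of $f$. Define

$$
F(x,y,W)=\big((I,f(I)),\,T^0,\dots,T^{m-2},\,z'\big).
$$

The noise $W$ supplies a uniform index $I$. Independently, it supplies the randomness used to draw $z'$ from the observation law of A.3 at the state $(\hat a(x,y),\xi)$.

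**Contraction.** Let $d'\le1$ be a complete separable metric for $z$, and set

$$
d(y,\tilde y)=\max\Big\{\max_{i<m}2^{-i}\mathbf 1_{T^i\ne\tilde T^i},\ 2^{-m}d'(z,\tilde z)\Big\}.
$$

This metric is bounded, complete and separable. If all tags of $y$ and $\tilde y$ agree, their images under $F(x,\cdot,W)$ coincide. Otherwise, let $j$ be the first index at which the tags differ. Then $d(y,\tilde y)\ge2^{-j}$, and the images are at distance at most $2^{-j-1}$.

So the RLM belongs to $\mathsf M_\alpha$. Its stationary version is explicit, because $Y_t$ is a function of $(X_u,W_u)_{t-m\le u\le t}$.

**Comparison of laws.** Let $A_t$ be the time since the last refresh, capped at $m$. Write $T_t=(I_t,f_t(I_t))$ for the tag created at time $t$, and $\hat A_t=\hat a(X_t,Y_{t-1})$.

The tags $T_{t-1},\dots,T_{t-A_t}$ were created by the current function $f_t$. If $A_t<m$, the next older tag is independent of $f_t$ and lies on its graph with probability $1/q$. Hence

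$$
\mathbb P(\hat A_t\ne A_t)\le1/q .
$$

The indices $I_t$, $-n-m<t\le0$, are distinct except with probability at most $(n+m)^2/q$. Given distinct indices, the values $f_t(I_t)$ are independent and uniform. This remains true conditionally on all refresh times, labels and observation noise.

Consequently, as $q\to\infty$, the joint law of

$$
(\hat A_t,\xi_t,z_t)_{-n<t\le0}\quad\text{and}\quad(T_t)_{-n-m<t\le0}
$$

is within $o(1)$ in total variation of a product law. The first factor is the model of A.3, and the second consists of i.i.d. uniform tags.

**Transfer of the bounds.** The bounds (8) and (9) use four quantities: $V_H^\varphi$, $V_n^\varphi$, $\mathbb P(\hat\xi=\xi_0)$ and $\mathbb E\max_i\mathbb P(\xi_0=i\mid Y_{1-H:0})$. Each is a probability or the optimal value of a bounded decision problem on this finite window. Independent tags do not change them, and a total variation error of $\epsilon$ changes each by at most $4\epsilon$.

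In (9), the decoder now starts from $\hat A_{1-H}$. This is a function of $(X_{1-H},Y_{-H})$, so $\hat\xi$ is still measurable with respect to $\sigma(X_{\le1-H},Y_{\le0})$.

Choosing $q$ large enough for each $\alpha$ gives both lower bounds for $\mathsf M_\alpha$. This completes the proofs of Propositions 3 and 4. ∎
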